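# Depth–cost trade-offs for black-box estimation of reset-gated quantum recurrent maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far the circuit depth of the horizon-sampling estimator of Pawar et al. can be reduced. The recurrent map acts in dimension $d=2^n$, with a pure reset state and a constant gate $f$. An estimator calls the step unitaries as black boxes in adaptively chosen circuits, each measured completely, and its cost is the total width of these circuits. First, if every circuit has at most $K$ layers of calls, an error below $f^{JK}$ requires cost $\Omega\big(d^{J/(J+1)}/(JK^5)\big)$. This holds for integers $J,K\ge1$ with $d\ge12JK$, and for every observable of norm one having both eigenvalues $\pm1$. Second, the exponent is attained for reflections about subspaces of small dimension: for fixed $f,J,K$ and a fixed error strictly between $f^{(J+1)K}$ and $f^{JK}$, the optimal cost is $\Theta(d^{J/(J+1)})$. For a Pauli observable the exponent is shown to lie between $J/(J+1)$ and $2J/(2J+1)$. Third, for the observable $Z_1$ and a fixed sequence length, horizon sampling has asymptotically the least worst-case expected depth among unbiased estimators with values in $[-1,1]$ and cost $o(\sqrt d)$.

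**Keywords:** quantum recurrent map, stochastic resetting, query depth, circuit cutting, Fisher information, lower bound

## 1 Introduction

Put $d=2^n$ and let $\sigma=|0\rangle\langle0|$ be the all-zero state of $n$ qubits. The reset-gated quantum recurrent map of Pawar et al. [17] stores a density matrix on $\mathbb C^d$. It alternates a unitary selected by the current input with the channel

$$\mathcal R_f(\rho)=f\rho+(1-f)\sigma. \tag{1.1}$$

Because resets erase the remote past, the output can be read from shallow circuits. The estimator of [17] is unbiased and has expected depth at most $(1-f)^{-1}$, and truncation at depth $K$ changes the output by at most $2f^K$ for an observable of norm one. One might hope to do better by extrapolating from short circuits, learning intermediate states, or exchanging depth for width. The subject of this paper is what such methods can achieve when the step unitaries are black boxes.

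### 1.1 The map and its estimators

The step unitary is

$$U(x)=W_LS(x)\cdots W_1S(x),\qquad S(x)=\bigotimes_{q=1}^nR_X(\lambda_qx), \tag{1.2}$$

where the *weights* $W_1,\dots,W_L$ are arbitrary unitaries. The number $L\ge1$ and the scales $\lambda_q$ play no role in the bounds below. Fix $f\in(0,1)$ and a self-adjoint $O$ with $\|O\|\le1$. On input $(x_1,\dots,x_T)$ the map computes

$$\rho_0=\sigma,\qquad \rho_t=U(x_t)\mathcal R_f(\rho_{t-1})U(x_t)^*,\qquad y_T=\operatorname{Tr}(O\rho_T).$$

By [17, Proposition 3.2],

$$y_T=\sum_{k=1}^Tw_kg_k,\qquad w_1=f^{T-1},\qquad w_k=(1-f)f^{T-k}\quad(k\ge2), \tag{1.3}$$

where $g_k$ is the expectation of $O$ in the *horizon state* $U(x_T)\cdots U(x_k)|0\rangle$, of length $T-k+1$. For $0\le K<T$, the horizons longer than $K$ have total weight $f^K$. *Horizon sampling* [17, Theorem 6.1] draws $k$ with probability $w_k$ and measures $O$ once on the corresponding state.

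**Definition 1.1.** A *call* acts on one register $\mathbb C^d$ and a finite-dimensional control. For each basis state of the control, it applies either the identity or $U(x)$, for a real $x$ of the estimator's choice.

A *circuit* of width $r$ and depth $K$ has $r$ registers and any finite ancilla. It consists of $K$ *layers*, in each of which every register receives one call. Arbitrary *free unitaries*, independent of the weights, act on the whole system before, between and after the layers. The circuit starts in a fixed pure state and ends with a complete measurement.

An *estimator* knows everything about the problem except the weights. It runs a bounded number of circuits, each chosen from the earlier outcomes, and returns a real number $\widehat y$. Its *depth* is the largest depth of a circuit that it runs. Its *cost* is the largest possible sum of the widths of the circuits in a run.

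Random choices, as well as measurements with feed-forward inside a circuit, are covered by deferring the measurements. For circuits of width one, the cost is the number of shots. *Inverse calls*, which may also apply $U(x)^*$, are allowed only where this is stated.

Let $R(K,\varepsilon)$ be the least $R$ such that, for every $T$ and every input sequence, some estimator of depth at most $K$ and cost at most $R$ satisfies

$$\mathbb P(|\widehat y-y_T|\le\varepsilon)\ge\tfrac23\qquad\text{for all weights}.$$

### 1.2 Results

Suppose that $O$ has both eigenvalues $\pm1$. Theorem 5.1 states that, for $J,K\ge1$ and $d\ge12JK$,

$$\varepsilon<f^{JK}\quad\Longrightarrow\quad R(K,\varepsilon)\ge10^{-7}\,\frac{d^{J/(J+1)}}{JK^5}.$$

Theorem 7.1 gives an estimator that cuts each horizon $J$ times. For the return observable $O=2\sigma-I$, and for other reflections about small subspaces, the two bounds have the same exponent (Corollary 7.2). With $f,K,J,\varepsilon$ fixed and $d\to\infty$,

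$$R(K,\varepsilon)=\Theta\big(d^{J/(J+1)}\big)\qquad\text{when }f^{(J+1)K}<\varepsilon<f^{JK}. \tag{1.4}$$

The cost is thus bounded for $\varepsilon>f^K$, and it jumps to $d^{1/2},d^{2/3},d^{3/4},\dots$ as $\varepsilon$ falls below $f^K,f^{2K},f^{3K},\dots$. In particular, the error $2f^K$ available at depth $K$ from [17] can be brought arbitrarily close to $f^K$. Going below $f^K$ costs exponentially much in the number of qubits.

Theorem 6.1 concerns expected depth, for the observable $Z_1$ used in [17], the Pauli $Z$ on the first qubit. Fix $T$. Every unbiased estimator with values in $[-1,1]$ and cost $o(\sqrt d)$ exceeds depth $K<T$ with probability at least $f^K-o(1)$, for suitable random weights. Horizon sampling does so with probability exactly $f^K$. Its whole depth distribution is therefore asymptotically optimal in this class.

### 1.3 Relation to earlier work

**Depth hierarchies.** Chia, Chung and Lai [5] and Coudron and Menda [7] showed that, relative to an oracle, shallow quantum circuits combined with classical computation cannot replace deep ones. Hasegawa and Le Gall [13] and Chia and Hung [6] separated consecutive depths. Du, Ma, Vedral and Sun [8] prove exponential lower bounds for multi-time correlators of an unknown unitary when each run makes too few forward queries. Ambainis, Gilyén and Kokainis [2] give tight bounds in a hybrid model that limits the number of queries per coherent block. Girish, Sinha, Tal and Wu [10] allow many parallel queries to an $N$-bit string, and separate $k$ rounds from $k-1$ with a width bound $\widetilde\Omega(N^{1/k^2})$.

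An exponential jump at a critical depth is therefore a known phenomenon. The contribution here is quantitative. The lower bound allows parallel calls and any number of classically adaptive rounds, its exponent tends to one, and that exponent is attained for every $J$. No earlier trade-off of the form (1.4) for $J\ge2$ is known to the author. The black box here is a unitary, so the results do not imply separations for Boolean oracles.

**Circuit cutting.** Replacing a wire by a measurement and a preparation goes back to Peng, Harrow, Ozols and Wu [18], and Lowe et al. [16] use randomised measurements for this purpose. Harada, Wada, Yamamoto and Endo [12] use learning to handle $J$ cuts in a tree with $\widetilde O(d^3J^3/\varepsilon^2)$ measurements. Their lower bound concerns cutting rules fixed in advance. Theorem 7.1 treats a path of unitaries acting on a pure state, uses joint measurements, and has cost sublinear in $d$ for fixed $J$ and $\varepsilon$. It iterates Hayashi's state estimator [14], whose low moments also appear in [3, 11]. The exponent $1/2$ at $J=1$ parallels the bound of Anshu, Landau and Liu [3] for distributed inner products.

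**Methods.** Oracles that step along a chain of hidden random states were used by Zhandry [19]. The principle that a short classical description has small overlap with a random state is central to Aaronson and Kuperberg [1]. Fisher information averaged over a prior is a standard tool in state estimation [9]. The hybrid argument is from [4], and Lemma 2.2 is a weak form of the subadditivity of Hellinger distance [15]. The new ingredient is Lemma 3.1, which compares a quantity conserved by free unitaries with one transported by calls.

**Remark 1.2 (Scope).** An estimator with a description of the weights could compute $y_T$ classically, so some restriction on access is necessary. The estimator of [17] fits Definition 1.1. The hard weights below are general unitaries, as the definition in [17] permits, and are not claimed to have small circuits. The gates needed for free unitaries are not counted, in either the lower or the upper bounds.

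## 2 Preliminaries

All lower bounds use $W_1=V$ and $W_2=\dots=W_L=I$. Then $U(0)=V$ and $U(x)=S(x)^{L-1}VS(x)$. The known factors can be absorbed into the free unitaries. A layer may therefore be assumed to act, for each basis state of the controls, as $V^{c_1}\otimes\dots\otimes V^{c_r}$. The *allowed exponents* $c_i$ are $0$ and $1$, together with $-1$ if inverse calls are permitted. Shorter circuits are padded with idle layers.

Decompose a register as

$$\mathbb C^d=\mathbb C^\kappa\otimes(\mathcal P\oplus\mathbb C^{d'}).$$

A $d'\times d'$ matrix $X$ acts on it as $I\otimes(0\oplus X)$, while a group element $\Gamma\in\mathrm U(d')$ acts as $I\otimes(I\oplus\Gamma)$. Write $E_{ab}$ for the matrix units. Fix index sets

$$\{1,\dots,d'\}\supset\Sigma_1\supseteq\Sigma_2\supseteq\dots\supseteq\Sigma_h,\qquad|\Sigma_1|=2h,$$

and put $\Pi_t=\sum_{a\in\Sigma_t}E_{aa}$ and $m=d'-2h\ge1$. The symbol $\sum_{(t)}$ denotes a sum over all pairs $(a,b)$ with $a\in\Sigma_t$ and $b\notin\Sigma_1$.

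A unitary $V_0$ on $\mathbb C^d$ is called *slow* if

$$V_0^{-c}\,\Pi_t\,V_0^{c}\le\Pi_{t-1}\qquad(2\le t\le h) \tag{2.1}$$

for every allowed $c$. Another unitary $V_0'$ *agrees with $V_0$ off $\Pi_t$* if $(V_0^c-V_0'^{\,c})(I-\Pi_t)=0$ for every allowed $c$. The unknown weight will be $V=\Gamma V_0\Gamma^*$, with $\Gamma$ Haar distributed. All integrals are over this Haar measure.

For a smooth function $\Phi$ on $\mathrm U(d')$ and an anti-Hermitian $X$, set

$$\nabla_X\Phi(\Gamma)=\frac{d}{ds}\Phi(\Gamma e^{sX})\Big|_{s=0},$$

and extend complex-linearly in $X$. On $r$ registers define

$$A_X=\sum_{i=1}^r(\Gamma X\Gamma^*)_i,\qquad D_X=\nabla_X-A_X,\qquad N_t=A_{\Pi_t}.$$

The subscript $E_{ab}$ is shortened to $ab$. Inner products are linear in the second argument. Direct calculation gives

$$A_X^*=A_{X^*},\qquad \nabla_XA_Y=[A_X,A_Y]=A_{[X,Y]}, \tag{2.2}$$

$$\nabla_X\langle\Phi,\Xi\rangle=\langle\Phi,\nabla_X\Xi\rangle-\langle\nabla_{X^*}\Phi,\Xi\rangle. \tag{2.3}$$

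By invariance of Haar measure, every derivative $\nabla_X\phi$ has integral zero. A layer $Q$ is the conjugate of a fixed unitary by $\Gamma^{\otimes r}$, so

$$\nabla_XQ=[A_X,Q],\qquad D_X(Q\Phi)=Q\,D_X\Phi. \tag{2.4}$$

**Lemma 2.1.** *For a unit vector $\Xi$ of the registers and ancilla, write $\langle B\rangle=\langle\Xi,B\Xi\rangle$. Then*

$$\sum\nolimits_{(t)}\|A_{ab}\Xi\|^2\le r\,(2h+\langle N_t\rangle), \tag{2.5}$$

$$\sum\nolimits_{(t)}|\langle A_{ba}\rangle|^2\le r\langle N_t\rangle, \tag{2.6}$$

$$\|A_{ba}\Xi\|^2=\|A_{ab}\Xi\|^2+\langle A_{aa}-A_{bb}\rangle. \tag{2.7}$$

*Proof.* After a conjugation, take $\Gamma=I$. In $\sum_{(t)}A_{ba}A_{ab}$, the terms acting twice on the same register sum to an operator of norm at most $2hr$. An ordered pair of distinct registers contributes

$$C_{ij}=\sum\nolimits_{(t)}(E_{ba})_i(E_{ab})_j.$$

This is a swap restricted to a subspace, hence a contraction, and $C_{ij}=(\Pi_t)_jC_{ij}(\Pi_t)_i$. Therefore $|\langle C_{ij}\rangle|\le\frac12\langle(\Pi_t)_i+(\Pi_t)_j\rangle$. Summation proves (2.5).

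The matrix $\gamma_{ab}=\langle A_{ba}\rangle$ is positive semidefinite and has trace at most $r$. Hence $\sum_b|\gamma_{ab}|^2=(\gamma^2)_{aa}\le r\gamma_{aa}$, which gives (2.6). Identity (2.7) is the commutator relation in (2.2). □

An estimator is a finite tree, with one circuit at each internal node and one child for each outcome.

**Lemma 2.2.** *Run an estimator with either of two weights, both functions of $\Gamma$. Let $\Phi^z$ and $\Phi'^z$ be the respective states measured at node $z$, and put $e_z=\|\Phi^z-\Phi'^z\|^2$. Suppose that, with the first weight, the sum of $e_z$ over the visited nodes has expectation at most $\Delta$. Then the two joint laws of $\Gamma$ and the final leaf are within total variation distance $3\Delta^{1/3}$.*

*Proof.* It suffices to treat $0<\Delta\le1$. Put $\eta=\Delta^{2/3}$. Consider a third process that uses the second weight as long as the sum of $e_z$, including the current node, is at most $\eta$, and uses the first weight afterwards.

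Fix $\Gamma$. The two outcome distributions at $z$ have Hellinger affinity

$$\sum_o|\Phi^z_o||\Phi'^z_o|\ge1-e_z/2.$$

Induction from the leaves, using $(1-u)(1-v)\ge1-u-v$, shows that the first and third processes have affinity at least $1-\eta/2$. Their total variation distance is therefore at most $\sqrt\eta$.

The event that the total sum exceeds $\eta$ has probability at most $\Delta/\eta$ for the first process, and so at most $\Delta/\eta+\sqrt\eta$ for the third. Outside this event, the second and third laws coincide. The required distance is at most $2\sqrt\eta+\Delta/\eta=3\Delta^{1/3}$. □

## 3 Transport within one circuit

Throughout this section $V_0$ is slow, $K\ge1$, and

$$\theta:=\frac rm\le\frac1{192K^2},\qquad h\le\frac m8. \tag{3.1}$$

Let $p(\Gamma)$ be the squared modulus of a smooth function. In Section 4 it will be the probability of the outcomes of all earlier circuits. For a smooth unit vector $\Phi(\Gamma)$ define

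$$\begin{aligned}
\mu_t(\Phi)&=\int p\,\langle\Phi,N_t\Phi\rangle,\\
\ell_t(\Phi)&=\frac1m\sum\nolimits_{(t)}\int p\,\big(\|\nabla_{ab}\Phi\|^2+\|\nabla_{ba}\Phi\|^2\big),\\
u_t(\Phi)&=\mu_t(\Phi)+\frac1m\sum\nolimits_{(t)}\int p\,\big(\|D_{ab}\Phi\|^2+\|D_{ba}\Phi\|^2\big).
\end{aligned}$$

The earlier outcomes enter through their Fisher information $F_t$ and an associated error term:

$$F_t(p)=\frac1m\sum\nolimits_{(t)}\int\frac{|\nabla_{ab}p|^2}{p},\qquad
\beta_t=16K^2\theta\Big(F_t(p)+7h\int p\Big). \tag{3.2}$$

Where $p=0$ its derivatives vanish, and the quotient is read as zero. The quotient is bounded because $p$ is a squared modulus. All five quantities are non-increasing in $t$.

For a free unitary $B$ and a layer $Q$,

$$\ell_t(B\Phi)=\ell_t(\Phi),\qquad u_t(Q\Phi)\le u_{t-1}(\Phi)\quad(t\ge2). \tag{3.3}$$

The first relation holds because $B$ does not depend on $\Gamma$. The second follows from (2.4) and from $Q^*N_tQ\le N_{t-1}$, a consequence of (2.1). Thus $\ell$ is conserved by free unitaries, and $u$ advances by at most one level per layer. The next lemma shows that the two nearly coincide.

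**Lemma 3.1 (Comparison).** *Put $q=(4K+1)/(4K-1)$. For every $\beta\ge\beta_t$,*

$$\ell_t(\Phi)+\beta\le q\,(u_t(\Phi)+\beta),\qquad u_t(\Phi)+\beta\le q\,(\ell_t(\Phi)+\beta).$$

*Proof.* Write $\langle B\rangle=\langle\Phi,B\Phi\rangle$. By (2.2) and (2.3),

$$\langle\nabla_{ba}\Phi,A_{ba}\Phi\rangle=\langle A_{aa}-A_{bb}\rangle+\langle A_{ab}\Phi,\nabla_{ab}\Phi\rangle-\nabla_{ab}\langle A_{ba}\rangle.$$

Expand $D=\nabla-A$, and substitute this identity and (2.7). The result is

$$\begin{aligned}
&\|\nabla_{ab}\Phi\|^2+\|\nabla_{ba}\Phi\|^2-\|D_{ab}\Phi\|^2-\|D_{ba}\Phi\|^2\\
&\quad=\langle A_{aa}\rangle-\langle A_{bb}\rangle+4\operatorname{Re}\langle A_{ab}\Phi,\nabla_{ab}\Phi\rangle-2\|A_{ab}\Phi\|^2-2\operatorname{Re}\nabla_{ab}\langle A_{ba}\rangle.
\end{aligned}$$

Multiply by $p/m$, apply $\sum_{(t)}$ and integrate. The first term on the right gives $\mu_t$. In the last term, integrate by parts to move the derivative onto $p$. With $s=2h\int p$, the Cauchy–Schwarz inequality and Lemma 2.1 bound the remaining four terms, in order, as follows:

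$$|\ell_t-u_t|\le\theta s+4\sqrt{\theta(s+\mu_t)\ell_t}+2\theta(s+\mu_t)+2\sqrt{\theta\mu_tF_t}.$$

Put $\delta=1/(4K)$, so that $\theta\le\delta^2/12$. Then

$$4\sqrt{\theta(s+\mu_t)\ell_t}\le\delta\ell_t+\frac{4\theta}\delta(s+\mu_t),\qquad
2\sqrt{\theta\mu_tF_t}\le\frac\delta2\mu_t+\frac{2\theta}\delta F_t.$$

The total coefficient of $\mu_t$ is at most $6\theta/\delta+\delta/2\le\delta$, and that of $s$ is at most $7\theta/\delta$. Since $\mu_t\le u_t$,

$$|\ell_t-u_t|\le\delta(\ell_t+u_t)+\frac\theta\delta(2F_t+7s)\le\delta\big((\ell_t+\beta)+(u_t+\beta)\big).$$

Both claims follow, because $q=(1+\delta)/(1-\delta)$. □

**Proposition 3.2.** *In a circuit of depth $K$ and width $r$ satisfying (3.1), let $\Phi_j$ be the state entering layer $j+1$ for $0\le j<K$, and let $\Phi_K$ be the state that is measured. Then, for $t\ge1$:*

*(i) $\ell_1(\Phi_K)\le8K^2r\int p$;*

*(ii) $\ell_{t+K}(\Phi_K)\le2\beta_t$, if $t+K\le h$;*

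*(iii) $\mu_{t+K-1}(\Phi_j)\le2\beta_t$ for every $j<K$, if $t+K-1\le h$.*

*Proof.* (i) By (2.4), $\nabla_X\Phi_K$ is a sum of $2K$ terms $\pm BA_X\Xi$, in which the unitary $B$ and the unit vector $\Xi$ do not depend on $X$. By (2.5), (2.7) and (3.1),

$$\sum\nolimits_{(1)}\big(\|A_{ab}\Xi\|^2+\|A_{ba}\Xi\|^2\big)\le2r(2h+r)+mr\le2mr.$$

The triangle inequality gives (i).

(ii) Put $\beta=\beta_t$, which is admissible in Lemma 3.1 at every level from $t$ onwards. If $Q$ is layer $j$ and $t+j\le h$, then that lemma and (3.3) give

$$\begin{aligned}
\ell_{t+j}(\Phi_j)+\beta&\le q\,\big(u_{t+j}(Q\Phi_{j-1})+\beta\big)\\
&\le q\,\big(u_{t+j-1}(\Phi_{j-1})+\beta\big)\le q^2\big(\ell_{t+j-1}(\Phi_{j-1})+\beta\big).
\end{aligned}$$

The state $\Phi_0$ does not depend on $\Gamma$, so $\ell_t(\Phi_0)=0$. Hence

$$\ell_{t+j}(\Phi_j)+\beta\le q^{2j}\beta. \tag{3.4}$$

Finally, $q^{2K}=\exp\big(4K\operatorname{artanh}\frac1{4K}\big)\le e^{16/15}<3$.

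(iii) By (3.4) and Lemma 3.1,

$$\mu_{t+K-1}(\Phi_j)\le u_{t+j}(\Phi_j)\le(q^{2j+1}-1)\beta\le2\beta.\qquad\square$$

## 4 Information carried between circuits

Proposition 3.2 says that a circuit advances what is already known by at most $K$ levels. It also shows that knowledge held in the classical record is attenuated by a factor of order $K^2r/m$ when it is used. These losses are now summed over an adaptive run.

**Theorem 4.1 (Indistinguishability).** *Let $J,K\ge1$ and $JK\le h$. Let $V_0$ be slow, and let $V_0'$ agree with $V_0$ off $\Pi_{JK}$. Run an estimator of depth at most $K$ and cost at most $R$ with $V=\Gamma V_0\Gamma^*$ or with $V=\Gamma V_0'\Gamma^*$. The two joint laws of $\Gamma$ and the outcomes are within total variation distance $3\Delta^{1/3}$, where*

$$\Delta=32K^4R\,\xi^J+22K^2h\,\xi,\qquad\xi=\frac{64K^2R}{m}. \tag{4.1}$$

*Proof.* The claim is immediate unless $R\ge1$ and $\Delta<1$. In that case $\xi\le1/3$ and $h\le m/8$, so every circuit satisfies (3.1).

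Use the first weight. Let $p_z(\Gamma)$ be the probability of reaching node $z$, which is the squared modulus of a product of amplitudes. Let $r_z$ be the width of the circuit at $z$. A superscript $z$ marks the quantities of Section 3 for this circuit, formed with $p=p_z$. Put

$$\mathcal F_t=\sum_{z\text{ a leaf}}F_t(p_z).$$

*Fisher information of the outcomes.* The children of $z$ satisfy $p_{zo}=p_z\pi_o$, where $\pi_o=|(\Phi^z_K)_o|^2$. As $\sum_o\pi_o=1$, the cross terms cancel in

$$\sum_o\frac{|\nabla_{ab}p_{zo}|^2}{p_{zo}}=\frac{|\nabla_{ab}p_z|^2}{p_z}+p_z\sum_o\frac{|\nabla_{ab}\pi_o|^2}{\pi_o}.$$

By (2.3), applied to each coordinate, the last sum is at most $2\|\nabla_{ab}\Phi_K^z\|^2+2\|\nabla_{ba}\Phi_K^z\|^2$. Thus

$$0\le\sum_oF_t(p_{zo})-F_t(p_z)\le2\ell^z_t(\Phi^z_K). \tag{4.2}$$

At the root $F_t=0$. Summing over internal nodes therefore gives

$$\mathcal F_t\le2\sum_z\ell_t^z(\Phi_K^z). \tag{4.3}$$

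By the left inequality in (4.2), $F_t(p_z)$ is at most the sum of $F_t$ over the leaves below $z$. The widths along each branch sum to at most $R$, so

$$\sum_zr_zF_t(p_z)\le R\mathcal F_t,\qquad\sum_zr_z\int p_z\le R.$$

With (3.2), this yields

$$\sum_z\beta_t^z\le\frac\xi4(\mathcal F_t+7h). \tag{4.4}$$

*The recursion.* Combining (4.3) and (4.4) with parts (i) and (ii) of Proposition 3.2 gives

$$\mathcal F_1\le16K^2R,\qquad\mathcal F_{t+K}\le\xi(\mathcal F_t+7h)\quad(t+K\le h).$$

Since $\xi\le1/3$, at $t=(J-1)K+1$ one has $\mathcal F_t+7h\le16K^2R\xi^{J-1}+11h$. Part (iii) and (4.4) then give

$$\sum_z\sum_{j<K}\mu^z_{JK}(\Phi^z_j)\le\frac{K\xi}2\big(16K^2R\xi^{J-1}+11h\big)=\frac\Delta{4K}. \tag{4.5}$$

*Changing the weight.* The layers built from the two weights coincide on the kernel of $N_{JK}$. The projection onto the complement of this kernel is at most $N_{JK}$. Replacing the layers one at a time and applying the Cauchy–Schwarz inequality shows that

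$$\|\Phi_K^z-\Phi_K'^{\,z}\|^2\le4K\sum_{j<K}\langle\Phi_j^z,N_{JK}\Phi_j^z\rangle.$$

By (4.5), the hypothesis of Lemma 2.2 holds with the stated $\Delta$. □

**Remark 4.2.** For fixed $K$, the recursion needs only $R\ll d$. It never assumes that different calls act on nearly orthogonal vectors. This is why it remains effective beyond $R=\sqrt d$.

## 5 The cost of shallow estimation

**Theorem 5.1 (Lower bound).** *Suppose that $\|O\|=1$ and that $O$ has both eigenvalues $\pm1$. Let $J,K\ge1$, $d\ge12JK$ and $0<\varepsilon<f^{JK}$. Then*

$$R(K,\varepsilon)\ge10^{-7}\,\frac{d^{J/(J+1)}}{JK^5}. \tag{5.1}$$

*The bound already holds for the zero input of length $T=JK+1$. For $O=Z_1$ it also holds with inverse calls.*

*Proof.* Put $h=JK$. Name the first $2h$ basis vectors of $\mathbb C^{d'}$ as $e_1,e_1',\dots,e_h,e_h'$, and let $\Pi_t$ project onto those with index at least $t$. In both constructions below, the remaining basis vectors are fixed, and $d\ge12h$ ensures that $m\ge d/4$.

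*A general observable.* Take $\kappa=1$. Choose unit vectors $o_\pm$ with $Oo_\pm=\pm o_\pm$, and a three-dimensional space $\mathcal P$ containing $|0\rangle$, $o_+$ and $o_-$. Complete these vectors to orthonormal bases $(|0\rangle,v,v')$ and $(o_+,o_-,o_0)$ of $\mathcal P$. Define unitaries $V_\pm$ by

$$|0\rangle\mapsto e_1\mapsto\dots\mapsto e_h\mapsto o_\pm,\qquad
v\mapsto e_1'\mapsto\dots\mapsto e_h'\mapsto o_\mp,\qquad v'\mapsto o_0.$$

For the exponents $0$ and $1$, these unitaries are slow and agree off $\Pi_h$. With $V=\Gamma V_\pm\Gamma^*$, the horizon state of length $j\le h$ is $\Gamma e_j$ for both signs. The horizon state of length $h+1$ is $o_\pm$. By (1.3),

$$y_T=\bar y(\Gamma)\pm f^h \tag{5.2}$$

for a function $\bar y$ that does not depend on the sign.

*The observable $Z_1$, with inverse calls.* Take $\kappa=2$, with $\mathbb C^\kappa$ the first qubit. Let $\mathcal P$ be spanned by the all-zero state $e_0$ of the other qubits, and let $C$ be the cycle

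$$e_0\mapsto e_1\mapsto\dots\mapsto e_h\mapsto e_h'\mapsto\dots\mapsto e_1'\mapsto e_0.$$

Put $V_0=I\otimes C$. It is slow for the exponents $0$ and $\pm1$, since each step changes the index by at most one. For $0\le s\le h$, let $V^{(s)}$ flip the first qubit if the other qubits are in the state $e_s$, and then apply $V_0$. For $s\ge1$, both $e_s$ and $Ce_s$ lie in the range of $\Pi_s$, so $V^{(s)}$ agrees with $V_0$ off $\Pi_s$ for all three exponents.

On the zero input of length $h+1$, the unitary $V^{(s)}$ flips the first qubit in precisely the horizons longer than $s$. Hence

$$y_T=1\ \text{ for }V=\Gamma V_0\Gamma^*,\qquad y_T=1-2f^s\ \text{ for }V=\Gamma V^{(s)}\Gamma^*. \tag{5.3}$$

Taking $s=h$ gives (5.2) again.

*Conclusion.* Since $\varepsilon<f^h$, the event $\widehat y>\bar y(\Gamma)$ has probability at least $2/3$ for one sign and at most $1/3$ for the other. Theorem 4.1 forces $\Delta\ge1/729$, so one of the two terms in (4.1) is at least $1/1458$. Substituting $\xi\le256K^2R/d$ gives

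$$R\ge\frac{d^{J/(J+1)}}{216\cdot256\,K^3}\qquad\text{or}\qquad R\ge\frac{d}{1458\cdot22\cdot256\,JK^5}.$$

Either inequality implies (5.1). □

## 6 Optimality of horizon sampling

One sample of the estimator of [17] has cost one, takes values in $[-1,1]$ and is unbiased. Its depth exceeds $K$ with probability $f^K$ for $0\le K<T$, and so has mean $(1-f^T)/(1-f)$.

**Theorem 6.1 (Depth distribution).** *Let $O=Z_1$, $T\ge2$ and $d\ge12T$, and take the zero input of length $T$. There is a probability distribution on the weights with the following property. Consider any estimator, with inverse calls allowed, that has cost at most $R$, takes values in $[-1,1]$, and satisfies $|\mathbb E\widehat y-y_T|\le\zeta$ for all weights. Under this distribution, its depth $\mathsf K$ satisfies*

$$\mathbb P(\mathsf K>K)\ge f^K-\zeta-72T^2(R^2/d)^{1/3}\qquad(0\le K<T). \tag{6.1}$$

*Consequently, for some choice of weights,*

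$$\mathbb E\,\mathsf K\ge\frac{1-f^T}{1-f}-T\zeta-72T^3(R^2/d)^{1/3}. \tag{6.2}$$

*Proof.* Use the second construction in the proof of Theorem 5.1, now with $h=T-1$. The distribution is that of $V=\Gamma V_0\Gamma^*$.

Fix $K$. Modify the estimator so that it stops and returns $-1$ just before it would run a circuit deeper than $K$. The new estimator has depth at most $K$, and its output $\widetilde y$ satisfies

$$\widehat y-2\cdot\mathbf 1_{\{\mathsf K>K\}}\le\widetilde y\le\widehat y.$$

Write $\mathbb E'$ for the expectation with $V=\Gamma V^{(K)}\Gamma^*$. By (5.3),

$$\mathbb E\widetilde y\ge1-\zeta-2\mathbb P(\mathsf K>K),\qquad\mathbb E'\widetilde y\le1-2f^K+\zeta.$$

If the two laws of $\widetilde y$ are at total variation distance $\tau$, these means differ by at most $2\tau$. Hence $\mathbb P(\mathsf K>K)\ge f^K-\zeta-\tau$.

If $K=0$ or $R<1$, no call is made and $\tau=0$. Otherwise apply Theorem 4.1 with $J=1$. Then $\Delta\le54\cdot256\,T^6R^2/d=24^3T^6R^2/d$, which proves (6.1). Summing over $K$ gives (6.2) on average over $\Gamma$, and therefore for some $\Gamma$. □

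## 7 Estimation with cut horizons

The loss of order $R/d$ for every $K$ steps in Theorem 4.1 suggests the matching construction. Run $K$ steps on many registers, estimate their common state, and restart from the estimate.

Put $O_0=O-(\operatorname{Tr}O/d)I$ and $\nu=\operatorname{Tr}O_0^2$. Then $\|O_0\|\le2$ and $\nu\le d$.

**Theorem 7.1 (Upper bound).** *Let $\|O\|\le1$, $J\ge0$, $K\ge1$ and $f^{(J+1)K}<\varepsilon\le1$. Then*

$$R(K,\varepsilon)\le\frac{500(J+1)^2\,r_0}{(\varepsilon-f^{(J+1)K})^2},\qquad
r_0=\max\Big\{d^{\frac J{J+1}},\ \big(\nu d^{2J-1}\big)^{\frac1{2J+1}}\Big\}. \tag{7.1}$$

*Proof.* Note that $1\le r_0\le d$. Put $r=(J+1)\lceil r_0\rceil$ and $\eta=r/(d+r)$.

*One cut.* By Carathéodory's theorem, there is a finitely supported probability distribution $(\omega_v)$ on unit vectors for which $(vv^*)^{\otimes k}$ has its Haar mean for all $k\le r+2$. That mean is the sum of the $k!$ permutation operators, divided by $d(d+1)\cdots(d+k-1)$. The operators $\binom{d+r-1}r\omega_v(vv^*)^{\otimes r}$ therefore form a measurement on the symmetric subspace, a finite version of the one in [14].

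Apply this measurement to $\phi^{\otimes r}$, and write $\langle X\rangle_v=\langle v,Xv\rangle$. Summing over permutations gives, for Hermitian $X$,

$$\mathbb E\langle X\rangle_v=\frac{\operatorname{Tr}X+r\langle X\rangle_\phi}{d+r}. \tag{7.2}$$

If $X$ is also traceless, it gives

$$\mathbb E\langle X\rangle_v^2=\frac{\operatorname{Tr}X^2+2r\langle X^2\rangle_\phi+r(r-1)\langle X\rangle_\phi^2}{(d+r)(d+r+1)}. \tag{7.3}$$

In (7.3), permutations that fix a factor $X$ contribute zero. The three terms come from those in which the two factors form a 2-cycle, are adjacent in a longer cycle, or are not adjacent.

*One horizon.* Write the unitary of a horizon of length at most $(J+1)K$ as $Y_J\cdots Y_0$, where each $Y_j$ is a product of at most $K$ step unitaries. Start from $v_0=|0\rangle$. For $j<J$, prepare $(Y_jv_j)^{\otimes r}$ and let $v_{j+1}$ be the outcome of the measurement above. Finally, measure $O_0$ on each of $r$ copies of $Y_Jv_J$, and let $M$ be the mean of the outcomes. This uses $J+1$ circuits of width $r$ and depth at most $K$.

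Set

$$X_j=(Y_J\cdots Y_j)^*O_0(Y_J\cdots Y_j),\qquad\alpha_j=\langle X_j\rangle_{v_j},\qquad\gamma_j=\langle X_j^2\rangle_{v_j}.$$

Equation (7.2) gives $\mathbb E\alpha_j=\eta^j\alpha_0$ and $\mathbb E\gamma_j\le4\eta^j+\nu/d$. Equation (7.3) then gives

$$\mathbb E\alpha_{j+1}^2\le\eta^2\mathbb E\alpha_j^2+\frac{2\eta}r\mathbb E\gamma_j+\frac\nu{dr}
\le\eta^2\mathbb E\alpha_j^2+\frac1r\Big(8\eta^{j+1}+\frac{3\nu}d\Big).$$

Also $\mathbb EM=\mathbb E\alpha_J$ and $\mathbb EM^2\le\mathbb E\alpha_J^2+\mathbb E\gamma_J/r$. Thus $\widehat g=\operatorname{Tr}O/d+\eta^{-J}M$ is unbiased for the horizon term. Dividing the recurrence by $\eta^{2j+2}$ and summing yields

$$\operatorname{Var}\widehat g\le\frac{8J+4}r\Big(\eta^{-J}+\frac\nu d\,\eta^{-2J}\Big).$$

Since $r_0\le d$, one has $\eta^{-1}\le(1+\frac1{J+1})\,d/r_0$. The definition of $r_0$ now gives $\eta^{-J}\le er_0$ and $(\nu/d)\eta^{-2J}\le e^2r_0$. Hence $\operatorname{Var}\widehat g\le8(e+e^2)<81$.

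*The output.* Draw $k$ with probability $w_k$. Return $\widehat g$ if the horizon has length at most $(J+1)K$, and return $0$ otherwise. By (1.3), this sample has bias at most $f^{(J+1)K}$. Its second moment is at most $82$, and its cost is at most $2(J+1)^2r_0$. By Chebyshev's inequality, the mean of $\lceil246/(\varepsilon-f^{(J+1)K})^2\rceil$ independent samples is within $\varepsilon$ of $y_T$ with probability at least $2/3$. This proves (7.1). □

**Corollary 7.2 (Depth–cost trade-off).** *Fix $f$, $K$ and $\varepsilon\in(0,1)$, and let $d\to\infty$. Suppose that $\|O\|=1$ and that $O$ has both eigenvalues $\pm1$.*

*(i) If $\varepsilon>f^K$, then $R(K,\varepsilon)$ is bounded.*

*(ii) If $J\ge1$ and $f^{(J+1)K}<\varepsilon<f^{JK}$, there are constants $c,C>0$, independent of $d$ and $O$, with*

$$c\,d^{J/(J+1)}\le R(K,\varepsilon)\le C\,d^{2J/(2J+1)}.$$

*(iii) If, in the situation of (ii), $O=2\Pi-I$ for a nonzero projection $\Pi$ of rank at most $d^{1/(J+1)}$, then $R(K,\varepsilon)=\Theta(d^{J/(J+1)})$.*

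*Proof.* Part (i) is Theorem 7.1 with $J=0$, where $r_0=1$. Part (ii) follows from Theorems 5.1 and 7.1 and $\nu\le d$. In (iii), $\nu\le4\operatorname{rank}\Pi\le4d^{1/(J+1)}$, so $r_0\le2d^{J/(J+1)}$. □

**Remark 7.3 (Input-dependent gates).** Theorems 5.1 and 7.1 and Corollary 7.2 extend to gates $f_t=\varphi(x_t)$, with $f=\sup\varphi\in(0,1)$. In the upper bound, the discarded horizons still have weight at most $f^{(J+1)K}$. For the lower bound, use a constant input $x_0$ with $\varphi(x_0)^{JK}>\varepsilon$, and the weights $W_1=VS(x_0)^*$ and $W_l=S(x_0)^*$ for $l\ge2$.

## 8 Concluding remarks

For black-box weights in large dimension, the depth guarantees of [17] leave little room for improvement. For the observable $Z_1$, the expected depth of horizon sampling is asymptotically optimal, with its constant, among the estimators of Theorem 6.1. For observables with both eigenvalues $\pm1$, the error at depth $K$ can be lowered towards $f^K$ at a cost independent of $d$, and no further. Below that point, for the reflections of Corollary 7.2(iii), each further factor $f^K$ in accuracy moves the exponent of the cost to the next term of $\frac12,\frac23,\frac34,\dots$.

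Three points are left open. The exact exponent for $Z_1$ is not determined, and lies between $J/(J+1)$ and $2J/(2J+1)$. The upper bound uses joint measurements, so circuits of width one may be more costly than (1.4). Finally, the polynomial dependence on $J$ and $K$ has not been optimised.
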